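\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithmm}{Algorithm}
\newcommand{\nul}{\mathrm{o}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}

\title{Sharp Limits on the ARX Order in\\ Semi-Parametric Weighted Null-Space Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-parametric weighted null-space fitting (WNSF) estimates a rational plant from $N$ open- or closed-loop samples by reducing an ARX model of order $n$. It is known to match the asymptotic accuracy of the prediction error method with an infinite-order noise model when $n^{4+\delta}/N\to0$. In this paper, we determine how large $n$ may actually be. For the signals of the original analysis, we show that $n^2\log N/N\to0$ suffices, with four noise moments instead of ten. For stochastic references, under a cumulant condition that includes Gaussian signals, we expand the estimation error for orders within a logarithmic factor of $N$. After $k$ weighted steps, the bias is $(n/N)^{k+1}$ times an explicit vector. Outside an explicit degenerate case, the standard three-step method therefore has the desired limit if and only if $n=o(N^{3/4})$, and $k$ weighted steps move the threshold to $N^{1-1/(2k+2)}$. We also show that a small change in the second step removes the threshold. The noise model need not be rational. The main tool is a new bound for products of sample covariances, by which causality suppresses the bias of the optimally weighted step in every term of its expansion.
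\end{abstract}

\section{Introduction}

Estimators of linear systems are usually measured against the prediction error method (PEM), which is asymptotically efficient for Gaussian noise and a correct model structure \citep{ljung}. Under feedback, however, PEM needs an adequate noise model even to be consistent. Letting the order of the noise model grow solves this problem \citep{forssell}, at the price of a large non-convex optimization.

Multi-step least-squares methods avoid that optimization. In the tradition of \citet{durbin}, they fit a long ARX model and then reduce it. Examples are the method of \citet{morsm} and weighted null-space fitting (WNSF) \citep{tac}, which has since been extended to networks \citep{fonken} and state-space models \citep{he}. Our starting point is the semi-parametric version of WNSF, in which only the plant is parametrized. The main theorem of \citet[Theorem~4]{source} states that it has the same asymptotic distribution as PEM with an infinite-order noise model.

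The one tuning parameter of these methods is the ARX order $n$, and the theory covers only a narrow range of it. The theorem just quoted builds on \citet{lw} and requires $n^{4+\delta}/N\to0$, where $N$ is the sample size. The recent alternative of \citet{mu} is proved efficient for $n\le CN^\gamma$ with $\gamma<1/4$. \citet{liu} reach $n^2\log n/N\to0$ under weak moment conditions, but they obtain a convergence rate for the ARX estimate and no limit distribution. We know of no limit distribution for WNSF beyond $N^{1/4}$, nor of any result locating the order at which the method fails. The orders used in practice are much larger: \citet{source} take $n=200$ with $N$ between $10^3$ and $10^4$.

There is a natural guess for the point of failure. WNSF solves $n$ equations whose coefficients and residuals are correlated. In estimation with many instruments, such a correlation produces a bias of order $n/N$ \citep{bekker,kuersteiner}, which suggests the restriction $n=o(\sqrt N)$. We show that this bias is present in the unweighted step of WNSF, but that each weighted step multiplies it by a further factor $n/N$. Our results are as follows.
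\begin{enumerate}
\item For the bounded quasi-stationary references of \citet{source}, their limit distribution holds when $n^2\log N/N\to0$.
\item For stochastic references and orders up to $N$ divided by a power of $\log N$, we compute the leading bias of every iterate. The threshold for the three-step method is exactly $N^{3/4}$, apart from an explicit degenerate case.
\item On that whole range of orders, the desired limit is recovered by keeping only a fixed number of equations in the second step, or by iterating $\log N$ times.
\end{enumerate}
All three allow non-rational noise models, and for $n\ge N^{1/4}$ they need no separate condition on the truncation error.

Norm bounds cannot take the analysis past $\sqrt N$, so a cancellation is needed. To leading order, it is the one that makes the true system a fixed point of the Steiglitz--McBride iteration under white noise \citep{stoica}. The technical difficulty is that the weighting contains two nested inverses of random matrices of nearly linear dimension, and the cancellation must hold in every term of their expansions. We prove this by counting cumulant diagrams \citep{leonov,brillinger}, in the spirit of the moment method for random Toeplitz matrices \citep{bryc}.

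Section~\ref{sec:prel} gives the assumptions and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:ex} evaluates them in examples. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item $q^{-1}$ is the delay, a prime denotes transposition, and $\Gamma_m=[q^{-1}\ \cdots\ q^{-m}]'$.
\item $\|\cdot\|$ is the Euclidean or spectral norm. For matrices as well as vectors, $\|\cdot\|_1$ is the sum of the absolute values of all entries.
\item $\W$ is the algebra of real filters $X=\sum_{k\ge0}x_kq^{-k}$ with $\sum_k(1+k)|x_k|<\infty$. Such a filter satisfies $\sum_{k>n}|x_k|=o(1/n)$.
\item $[X]_m=[x_1\ \cdots\ x_m]'$, and $\T(X)$ is the $n\times n$ lower triangular Toeplitz matrix with first column $[x_0\ \cdots\ x_{n-1}]'$. Thus $\T(XY)=\T(X)\T(Y)$, and $[XY]_n=\T(X)[Y]_n$ if $Y$ is strictly causal.
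\item $\langle X,Y\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}X(e^{i\omega})Y^*(e^{i\omega})\,d\omega$.
\item $\kappa=n/N$, $N_0=N-n$, and $\av z_t=N_0^{-1}\sum_{t=n+1}^Nz_t$.
\item $C$ is a constant, independent of $N$, whose value may change. $O_p$ and $o_p$ denote orders in probability.
\end{itemize}

\subsection{Assumptions}

All signals are scalar, defined for all integer times, and in steady state.

\begin{assumption}[True system and parametric model]\label{a:sys}
The data satisfy $y_t=G_\nul u_t+H_\nul e_t$, where $H_\nul$ is monic and $H_\nul,1/H_\nul\in\W$. The plant model is $L_\theta/F_\theta$, with
\[
F_\theta=1+\sum_{k=1}^{m_f}f_kq^{-k},\qquad L_\theta=\sum_{k=1}^{m_l}l_kq^{-k},\qquad
\theta=[f_1\cdots f_{m_f}\ \ l_1\cdots l_{m_l}]'.
\]
The true plant $G_\nul=L_\nul/F_\nul$ corresponds to $\theta_\nul$. The polynomials $F_\nul,L_\nul$ are coprime, at least one of them has full degree, and $1/F_\nul$ is stable.
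\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
Given its past, $e_t$ has mean zero and variance $\sigma^2>0$. Moreover, $\E e_t^4\le C$.
\end{assumption}

\begin{assumption}[Input]\label{a:input}
The input is $u_t=-Ky_t+r_t$, where $\{r_t\}$ is independent of $\{e_t\}$ and has spectrum $|F_r|^2$. The filters $K$, $S_\nul=(1+KG_\nul)^{-1}$, $F_r$ and $1/F_r$ belong to $\W$. With $x^1_t=F_r^{-1}r_t$ and $x_t^2=e_t/\sigma$, one of the following holds.
\begin{itemize}
\item[(Q)] The reference is uniformly bounded and, with $R_r$ the covariance function of the spectrum $|F_r|^2$,
\[
\max_{0\le k<N}\Big|\frac1N\sum_{t=k+1}^Nr_tr_{t-k}-R_r(k)\Big|\le C\sqrt{\log N/N}\quad\text{for all large }N.
\]
\item[(S)] The sequence $\{x_t^1\}$ is white, with zero mean and unit variance. Both $x^1_t$ and $x^2_t$ have all moments, and there are $C_0$ and $\nu\ge0$ such that, for every $m\ge2$,
\begin{equation}\label{eq:cum}
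\sum_{k_2,\dots,k_m}\ \sup_{t,a_1,\dots,a_m}\big|\cum(x_t^{a_1},x_{t+k_2}^{a_2},\dots,x_{t+k_m}^{a_m})\big|\le C_0^mm^{\nu m}.
\end{equation}
\end{itemize}
\end{assumption}

Case (Q) is the quasi-stationary setting of \citet{source}. In that case we condition on the reference and treat it as deterministic. Case (S) holds with $\nu=0$ for Gaussian signals, and with $\nu=1$ for i.i.d.\ innovations with a finite exponential moment, such as filtered random binary references. Open loop is $K=0$.

\citet{source} list weaker stability conditions on $K$ and $F_r$. Their main theorem, however, is derived from their Theorem~2, which requires these filters and $1/F_r$ to be exponentially stable. Membership in $\W$ asks less than that.

Write $A_\nul=1/H_\nul=1+\sum_{k\ge1}a_k^\nul q^{-k}$ and $B_\nul=G_\nul/H_\nul=\sum_{k\ge1}b_k^\nul q^{-k}$, so that $A_\nul y_t=B_\nul u_t+e_t$. Let $d_n=\sum_{k>n}(|a_k^\nul|+|b_k^\nul|)$.

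\begin{assumption}[ARX-model order]\label{a:order}
The order $n=n(N)$ satisfies:
\begin{itemize}
\item[D1.] $n\to\infty$ and $\sqrt N\,d_n\le Cn$;
\item[D2.] $n^2\log N/N\to0$ in case (Q), and $n(\log N)^{8\nu+8}/N\to0$ in case (S).
\end{itemize}
\end{assumption}

Since $d_n=o(1/n)$, condition D1 is automatic for $n\ge N^{1/4}$. It is weaker than $\sqrt Nd_n\to0$, which the earlier analysis uses through \citet[eq.~(32)]{tac} and which does not follow from $n\to\infty$ alone.

\subsection{Prediction Error Method}

Three filters with entries in $\W$ describe all our results:
\begin{equation}\label{eq:filters}
\tau=\frac{F_\nul+KL_\nul}{F_r}=\frac{F_\nul}{S_\nul F_r},\qquad
\psi=\frac1\tau\begin{bmatrix}-B_\nul\Gamma_{m_f}\\ A_\nul\Gamma_{m_l}\end{bmatrix},\qquad
\chi=\frac{S_\nul}{F_\nul}\begin{bmatrix}\Gamma_{m_f}\\ K\Gamma_{m_l}\end{bmatrix}.
\end{equation}
Both $\psi$ and $\chi$ are strictly causal. With $M=\langle\psi,\psi\rangle$, the benchmark is
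\begin{equation}\label{eq:clt}
\sqrt N(\hat\theta-\theta_\nul)\xrightarrow{d}\mathcal N(0,\sigma^2M^{-1}).
\end{equation}
This covariance is the one of PEM with an infinite-order noise model \citep{forssell}. For Gaussian noise in open loop, it is the Cram\'er--Rao bound.

We record an identifiability fact. Suppose that $[v'\tau\psi]_m=0$ for a vector $v$ and some $m\ge m_f+m_l$. We have $v'\tau\psi=(F_\nul L_v-L_\nul(F_v-1))/(F_\nul H_\nul)$. The numerator has degree at most $m$, so it vanishes. By coprimeness and the degree condition, $(F_v-1,L_v)$ is a constant multiple of $(F_\nul,L_\nul)$, and comparing constant terms gives $v=0$. Hence the vectors $[\tau\psi_j]_m$ are linearly independent, and $M$ and $\langle\tau\psi,\tau\psi\rangle$ are positive definite.

\section{Semi-Parametric Weighted Null-Space Fitting Algorithm}\label{sec:alg}

We recall the method of \citet{source}. With $\varphi_t=[-y_{t-1}\cdots-y_{t-n}\ \ u_{t-1}\cdots u_{t-n}]'$, the ARX estimate is
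\begin{equation}\label{eq:arx}
\hat\eta=\begin{bmatrix}\hat a\\ \hat b\end{bmatrix}=R^{-1}\av\varphi_ty_t,\qquad R=\av\varphi_t\varphi_t'.
\end{equation}
Normalizing by $N_0$ instead of $N$ changes none of the estimates. Put $\hat A=1+\hat a'\Gamma_n$ and $\hat B=\hat b'\Gamma_n$. The identity $F_\nul B_\nul-L_\nul A_\nul=0$ suggests making
\begin{equation}\label{eq:res}
[F_\theta\hat B-L_\theta\hat A]_n=:\hat b-Q\theta
\end{equation}
small, where the equality defines $Q$. This is done first without weighting and then with it:
\begin{align}
\hat\theta^{(0)}&=(Q'Q)^{-1}Q'\hat b,\label{eq:ls}\\
\hat\theta^{(k+1)}&=\big(Q'W(\hat\theta^{(k)})Q\big)^{-1}Q'W(\hat\theta^{(k)})\hat b,\label{eq:wls}
\end{align}
where $W(\theta)=(T(\theta)R^{-1}T(\theta)')^{-1}$ and $T(\theta)=[-\T(L_\theta)\ \ \T(F_\theta)]$.

\begin{algorithmm}\label{alg:std}
Standard semi-parametric WNSF computes (1) $\hat\eta$ from \eqref{eq:arx}, (2) $\hat\theta^{(0)}$ from \eqref{eq:ls}, and (3) $\hat\theta^{(1)}$ from \eqref{eq:wls}.
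\end{algorithmm}

The analysis will also lead to the following variant.

\begin{algorithmm}\label{alg:short}
Fix $m\ge m_f+m_l$. Proceed as in Algorithm~\ref{alg:std}, but use only the first $m$ rows of $Q$ and $\hat b$ in Step 2. Step 3 uses all $n$ rows.
\end{algorithmm}

The proofs show that all inverses exist with probability tending to one. Otherwise the estimates may be defined arbitrarily.

\section{Theoretical Analysis}\label{sec:theory}

We first rewrite the estimation error in terms of $x^1$ and $x^2$. We then state the auxiliary result on sample covariances, followed by the asymptotic properties of the method.

\subsection{Whitened form of the estimation error}

The closed-loop equations are $-y_t=\Xi_{11}x^1_t+\Xi_{21}x_t^2$ and $u_t=\Xi_{12}x^1_t+\Xi_{22}x_t^2$, where
\[
\Xi=S_\nul\begin{bmatrix}-G_\nul F_r&F_r\\-\sigma H_\nul&-\sigma KH_\nul\end{bmatrix},\qquad
\Xi^{-1}=\begin{bmatrix}-K/F_r&-A_\nul/\sigma\\1/F_r&-B_\nul/\sigma\end{bmatrix}.
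\]
Let $\mathbf x_t$ be the infinite vector with entries $x_{t-i}^a$, indexed by a channel $a\in\{1,2\}$ and a lag $i\ge1$. We identify $\mathbb R^{2n}$ with the coordinates of lag at most $n$, and $\mathbb R^n$ with those among them in channel 1. Finite matrices are padded with zeros when necessary. Let $\Pi$ be the projection onto $\mathbb R^{2n}$, and let $E_1=[I_n\ 0]$ and $E_2=[0\ I_n]$.

We have $\varphi_t=(V+V_+)'\mathbf x_t$. Here, the entry of $V+V_+$ in row $(a,i)$ and column $(b,j)$, $j\le n$, is the coefficient of $q^{-(i-j)}$ in $\Xi_{ab}$. The rows with $i\le n$ form $V$, and the others form $V_+$. The blocks of $V$ and $V^{-1}$ are $\T(\Xi_{ab})$ and $\T((\Xi^{-1})_{ab})$. The $k$th coefficient of $\Xi_{ab}$ occurs at most $k$ times in $V_+$, and $V^{-1}$ has bounded absolute row sums. Therefore
\begin{equation}\label{eq:D}
D:=V_+V^{-1}\quad\text{satisfies}\quad\|D\|_1\le C.
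\end{equation}
With $U=\Pi+D$, the whitened regressor is $\phi_t=(V^{-1})'\varphi_t=U'\mathbf x_t$. Define
\[
\Sigma=\av\phi_t\phi_t',\quad\bar\Sigma=U'U=I+D'D,\quad\Delta=\Sigma-\bar\Sigma,\quad s=\av\phi_te_t,\quad\tilde s=\av\phi_t\tilde e_t,
\]
where $\tilde e_t=\sum_{k>n}(b_k^\nul u_{t-k}-a_k^\nul y_{t-k})$ is the truncation error. If $\eta_\nul$ stacks $[A_\nul]_n$ and $[B_\nul]_n$, then
\[
\zeta:=V(\hat\eta-\eta_\nul)=\Sigma^{-1}(s+\tilde s).
\]

Now put $\delta=\theta-\theta_\nul$. Direct multiplication gives
\[
F_\theta B_\nul-L_\theta A_\nul=-\tau\,\delta'\psi,\qquad
[-L_\theta\ \ F_\theta]\,\Xi^{-1}=\tau\,[\,1+\delta'\chi\ \ \ \delta'\psi/\sigma\,].
\]
Let $P_j=[\T(\chi_j)\ \ \T(\psi_j)/\sigma]$ and $E(\delta)=E_1+\sum_j\delta_jP_j$, and let $\hat\Psi$ have columns $[\psi_j]_n-P_j\zeta$. Then $T(\theta)V^{-1}=\T(\tau)E(\delta)$, and the residual \eqref{eq:res} equals $\T(\tau)(E_1\zeta-\hat\Psi\delta)$. The error of Step 2 is thus
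\begin{equation}\label{eq:d0}
\hat\theta^{(0)}-\theta_\nul=(\hat\Psi'\Omega\hat\Psi)^{-1}\hat\Psi'\Omega E_1\zeta,\qquad\Omega=\T(\tau)'\T(\tau).
\end{equation}
The invertible factor $\T(\tau)$ cancels in a weighted step, which maps an error $\delta$ to
\begin{equation}\label{eq:map}
\delta^+=(\hat\Psi'W_\delta\hat\Psi)^{-1}g(\delta),\qquad g(\delta)=\hat\Psi'W_\delta E_1\zeta,\qquad
W_\delta=\big(E(\delta)\Sigma^{-1}E(\delta)'\big)^{-1}.
\end{equation}
These identities are exact.

\subsection{Result for products of sample covariances}

Even with the ideal weighting, $g_j(0)$ contains the term $\zeta'P_j'W_0E_1\zeta$. A norm bound gives only order $\kappa$ for it. However, $P_j$ consists of strict delays. After expansion in powers of $\Delta$, the term becomes a sum of products of sample covariances whose lags cannot add up to zero, apart from boundary effects. The next definition keeps track of this property.

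\begin{definition}\label{def:atom}
An \emph{atom} with offset $k$ is a zero-one matrix whose ones are in the positions $((a,i+k),(b,i))$, $i\in\mathcal J$. Here $a$ and $b$ are fixed, $\mathcal J$ is an interval of at most $n$ integers, and all lags are positive. The atom is \emph{pinned} if $|\mathcal J|=1$.

A deterministic matrix is \emph{regular} if it equals $\sum_m\lambda_m\sA_m$ with atoms $\sA_m$ and $\sum_m|\lambda_m|\le C$. It is \emph{level} if, in such a representation, every atom that is not pinned has zero offset. It is \emph{shifted} if every atom that is not pinned has non-zero offset.
\end{definition}

A product of two atoms is zero or an atom. The offsets add, and the product is pinned if a factor is. Hence products of two regular matrices are regular, products of two level matrices are level, and the product of a level and a shifted matrix is shifted. Transposition preserves each class. Regular matrices have bounded spectral norm, and multiplication by them is bounded in $\|\cdot\|_1$. A matrix with bounded $\|\cdot\|_1$ is level. In particular, $U$, $E_1$ and $E_2$ are level, and $P_j$ is shifted.

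A \emph{chain} of degree $p\ge2$ is one of the scalars
\[
v'\Delta\sB_1\Delta\sB_2\cdots\Delta\sB_{p-1}s\quad\text{(linear)},\qquad
s'\sB_1\Delta\sB_2\cdots\Delta\sB_{p-1}s\quad\text{(quadratic)},
\]
where $v$ is deterministic with $\|v\|_1\le C$, and the $\sB_l$ are regular with a common constant.

\begin{theorem}\label{thm:chain}
Let Assumptions~\ref{a:sys}--\ref{a:input} hold in case (S), let $3n\le N$, and put $\beta=4\nu+4$. For a chain $\mathcal C$ of degree $p$, the following hold with $C$ independent of $p$.
\begin{itemize}
\item[(a)] $\Var\mathcal C\le n^{-1}(Cp^\beta\kappa)^p$.
\item[(b)] The same bound holds for $\E\,\mathcal C^2$ if the chain is linear and all $\sB_l$ are level, or if it is quadratic with one $\sB_l$ shifted and the others level.
\item[(c)] If the chain is linear and $p=2$, then $|\E\,\mathcal C|\le C/N+C\kappa\sum_i|(Uv)_{(2,i)}|$.
\end{itemize}
Moreover, $\|\Delta\|=O_p\big((\kappa\log^\beta N)^{1/2}\big)$.
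\end{theorem}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

The factor $n^{-1}$ is the gain over norm bounds. With it, a chain of degree two as in (b) has order $\sqrt n/N=o(N^{-1/2})$, and longer chains are smaller.

\subsection{Asymptotic bias and covariance}

Let
\[
\xi_N=M^{-1}\av\big(\psi(q)x_t^1\big)e_t .
\]
By Lemma~\ref{lem:basic}, $\sqrt N\xi_N$ has the limit in \eqref{eq:clt}. We begin with the signals of the original analysis.

\begin{theorem}\label{thm:Q}
Let Assumptions~\ref{a:sys}--\ref{a:order} hold in case (Q). For every fixed $k\ge1$, we have $\hat\theta^{(k)}-\theta_\nul=\xi_N+o_p(N^{-1/2})$. In particular, Algorithm~\ref{alg:std} satisfies \eqref{eq:clt}.
\end{theorem}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

For larger orders, define
\begin{equation}\label{eq:muJ}
\mu=-\sigma^2\langle\tau\psi,\tau\psi\rangle^{-1}\langle\tau\chi,\tau\rangle,\qquad
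J=\sigma^2M^{-1}\langle\chi,\chi\rangle .
\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:sys}--\ref{a:order} hold in case (S). Then
\begin{equation}\label{eq:main0}
\hat\theta^{(0)}-\theta_\nul=\frac nN\big(\mu+o_p(1)\big)+O_p(N^{-1/2}+d_n)
\end{equation}
and, for every fixed $k\ge1$,
\begin{equation}\label{eq:main}
\hat\theta^{(k)}-\theta_\nul=\xi_N+\Big(\frac nN\Big)^{k+1}\big(J^k\mu+o_p(1)\big)+o_p(N^{-1/2}).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $k\ge1$ and $c_N=n/N^{1-1/(2k+2)}$. If $c_N\to c<\infty$, then
\[
\sqrt N(\hat\theta^{(k)}-\theta_\nul)\xrightarrow{d}\mathcal N(c^{k+1}J^k\mu,\ \sigma^2M^{-1}).
\]
Suppose that $\langle\tau\chi,\tau\rangle\ne0$. Then $J^k\mu\neq0$, and $\hat\theta^{(k)}$ satisfies \eqref{eq:clt} if and only if $c_N\to0$. If $c_N\to\infty$, then $\sqrt N\|\hat\theta^{(k)}-\theta_\nul\|\to\infty$ in probability. For Algorithm~\ref{alg:std}, the necessary and sufficient condition is $n=o(N^{3/4})$.
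\end{corollary}
\begin{proof}
We have $\sqrt N\kappa^{k+1}=c_N^{k+1}$. Once $J^k\mu\ne0$ is known, all claims follow from \eqref{eq:main} by passing to subsequences. The matrix $J$ is similar to a symmetric one, so $J^k\mu=0$ implies $J\mu=0$, and hence $\mu'\chi=0$. Then $\mu'\langle\tau\psi,\tau\psi\rangle\mu=-\sigma^2\langle\tau\mu'\chi,\tau\rangle=0$. This forces $\mu=0$, that is, $\langle\tau\chi,\tau\rangle=0$.
\end{proof}

The bias in \eqref{eq:main} is inherited from Step 2. It can be removed there, or by further iteration.

\begin{theorem}\label{thm:repair}
Let Assumptions~\ref{a:sys}--\ref{a:order} hold in case (S). Let $\hat\theta$ be either the output of Algorithm~\ref{alg:short} or the iterate $\hat\theta^{(k_N)}$ with $k_N\ge\log N$. Then $\hat\theta-\theta_\nul=\xi_N+o_p(N^{-1/2})$, and \eqref{eq:clt} holds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

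For Gaussian signals, three least-squares steps therefore attain the benchmark whenever $N^{1/4}\le n=o(N/\log^8N)$. We have not tried to optimize the power of the logarithm.

\section{Examples}\label{sec:ex}

The following illustrations are closed-form calculations.

\subsection{White reference}

If $F_r$ is constant, then $\theta_\nul'\langle\tau\chi,\tau\rangle=F_r^{-2}\langle X,X\rangle$ with $X=F_\nul+KL_\nul-1$. The thresholds in Corollary~\ref{cor} are then sharp, whatever the noise model, unless $F_\nul+KL_\nul=1$. The exceptions are deadbeat loops and open-loop FIR plants. The first closed-loop experiment of \citet[Section~5.1]{source} has $F_\nul+KL_\nul=1+0.5q^{-1}+0.85q^{-2}$, so its threshold is $N^{3/4}$.

For an explicit bias, take $K=0$, $F_r=H_\nul=1$ and $G_\nul=lq^{-1}/(1+fq^{-1})$. With $h=1-f^2$, we find $\langle\tau\chi,\tau\rangle=[f\ \ 0]'$, $\langle\tau\psi,\tau\psi\rangle=\mathrm{diag}(l^2/h,1)$ and $\langle\chi,\chi\rangle=\mathrm{diag}(1/h,0)$. Hence
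\[
M^{-1}=\begin{bmatrix}h^3/l^2&-fh^2/l\\-fh^2/l&1-f^4\end{bmatrix},\qquad
\mu=-\frac{\sigma^2fh}{l^2}\begin{bmatrix}1\\0\end{bmatrix},\qquad
J\mu=\frac{\sigma^4fh^2}{l^4}\begin{bmatrix}-h\\fl\end{bmatrix}.
\]
For $f=-1/2$, $l=\sigma=1$ and $n\sim N^{3/4}$, the normalized error of Algorithm~\ref{alg:std} has a Gaussian limit centered at $[27/128\ \ 9/64]'$. The limit for Algorithm~\ref{alg:short} is centered at zero.

\subsection{Slowly decaying noise dynamics}

Let $A_\nul=1+c\sum_{k\ge1}k^{-\gamma}q^{-k}$ with $2<\gamma\le3$, where $c>0$ is so small that $1/A_\nul\in\W$. Then $d_n$ has exact order $n^{1-\gamma}$. No choice of $n$ satisfies both $\sqrt Nd_n\to0$ and $n^4/N\to0$. Condition D1 holds for $n\ge N^{1/(2\gamma)}$, so in case (S) Algorithm~\ref{alg:std} satisfies \eqref{eq:clt} for all $N^{1/(2\gamma)}\le n=o(N^{3/4})$.

\section{Conclusion}

Semi-parametric WNSF tolerates far longer ARX models than its original analysis allows. With a stochastic reference, the unweighted step has a bias of order $n/N$, and each weighted step multiplies the leading bias by $(n/N)J$. This places the threshold of the standard method at $N^{3/4}$. Shortening the second step extends the benchmark distribution to nearly linear orders.

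Our statements are in probability and in distribution, and we do not extend the almost sure consistency proved by \citet{source}. We also make no claim of sharpness in case (Q) or when $\langle\tau\chi,\tau\rangle=0$. Orders proportional to $N$ remain open.

\appendix

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

Let $c$ be the symmetric array with entries
\[
c_{(a,i),(b,j)}=\av\big(x^a_{t-i}x^b_{t-j}-\E x^a_{t-i}x^b_{t-j}\big),\qquad i,j\ge0 .
\]
For $p\ge1$, fixed indices $\alpha,\alpha'$, and atoms $\sA_l$ with offsets $k_l$, consider the \emph{elementary sum}
\[
\mathcal E=(c\sA_1c\cdots\sA_{p-1}c)_{\alpha\alpha'}=\sum\prod_{l=1}^pc_{(a_l,i_l),(b_l,j_l)} .
\]
The channels and the lags $i_1,j_p$ are fixed, and $j_l=i_{l+1}+k_l$ for $l<p$. Put $h_l=i_l-j_l$. We use three facts.
\begin{itemize}
\item Each $h_l$ takes at most $2n$ values, since each lag ranges over an interval of at most $n$ integers.
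\item The vector $(h_l)$ determines all lags, recursively from $j_p$.
\item The total $\sum_lh_l=i_1-j_p-\sum_lk_l$ is the same in all terms.
\end{itemize}

\begin{lemma}\label{lem:count}
With $\rho_p=(Cp^\beta\kappa)^p$, we have $\E\mathcal E^2\le\rho_p$ and $\Var\mathcal E\le\rho_p/n$. If, for some $\mathcal L\subset\{1,\dots,p\}$, the sum $\sum_{l\in\mathcal L}h_l$ has the same non-zero value in all terms, then $\E\mathcal E^2\le\rho_p/n$.
\end{lemma}

\begin{proof}
Write $\mathcal E^2$ as the product of two copies and expand the averages. We get $N_0^{-2p}$ times a sum, over the lags and over times $t_1,\dots,t_{2p}$, of products of $2p$ centered factors. Factor $l$ has two \emph{slots}, at the times $t_l-i_l$ and $t_l-j_l$, which differ by $h_l$.

A joint moment is the sum, over all partitions, of the products of the cumulants of the blocks \citep{leonov}. Singletons contribute zero. By inclusion--exclusion, centering removes exactly the partitions in which the two slots of some factor form a block.

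Fix one of the remaining partitions $\pi$ of the $4p$ slots. It has $|\pi|\le2p$ blocks. Form the multigraph whose vertices are the blocks and whose edges are the $2p$ factors, and let $k_\pi$ be its number of components. A component with only one edge would consist of two singletons or of a removed block. Hence $k_\pi\le p$.

Choose a spanning forest, which has $|\pi|-k_\pi$ edges, and fix the time differences within each block. The values $h_l$ on the forest determine all time differences within each component. They therefore determine every $h_l$, and so all lags in both copies. One time $t_l$ per component then determines the term. There are thus at most $(2n)^{|\pi|-k_\pi}N_0^{k_\pi}$ terms with the given differences. Summing over the differences by \eqref{eq:cum}, and using $2n\le N_0$, we bound the contribution of $\pi$ in absolute value by
\begin{equation}\label{eq:count}
C_0^{4p}(4p)^{4\nu p}\,(2n)^{|\pi|-k_\pi}N_0^{k_\pi-2p}\le C_0^{4p}(4p)^{4\nu p}\,(2n/N_0)^p\,(2n)^{|\pi|-2p}.
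\end{equation}
There are at most $(4p)^{4p}$ partitions, which proves the first bound. Partitions with $|\pi|<2p$ already carry the extra factor $1/n$.

If $|\pi|=2p$, all blocks are pairs, and by whiteness the two slots of each block have the same time. Then $\ell=\sum_{l\in\mathcal L}h_l$, taken in the first copy, is a homogeneous linear form in the block times. It is also a homogeneous linear form in the values $h_l$ on the forest. If this form is not identically zero, prescribing its value determines one forest value from the others, and \eqref{eq:count} improves by the factor $1/(2n)$. If it is identically zero and the prescribed value is not zero, there are no terms. This proves the last assertion.

For the variance, the partitions in which no block meets both copies add up to $(\E\mathcal E)^2$. Take $\mathcal L=\{1,\dots,p\}$. In every other pair partition, some block contains exactly one slot of the first copy, and its time has coefficient $\pm1$ in $\ell$. The form is not identically zero, so the same improvement applies.
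\end{proof}

\paragraph{Parts (a) and (b).}
We have $\Delta=U'cU$ and $s=\sigma U'c_{\cdot,(2,0)}$. The matrices $U\sB_lU'$ belong to the same classes as the $\sB_l$. Expand them in atoms, and $Uv$ in coordinates. The chain becomes a combination of elementary sums whose coefficients have absolute sum at most $C^p$. In each of them $j_p=0$. Also, $i_1\ge1$ for a linear chain and $i_1=0$ for a quadratic one. Part (a) follows from Lemma~\ref{lem:count} and Minkowski's inequality.

For (b), it suffices to find a set $\mathcal L$ for each elementary sum. Among the atoms that are not pinned, none has non-zero offset in the linear case, and at most one has in the quadratic case.
\begin{itemize}
\item If no atom is pinned, $\sum_lh_l$ equals $i_1\ge1$ in the linear case. In the quadratic case it equals minus the one non-zero offset.
\item If $\sA_m$ is the last pinned atom and all later atoms have zero offset, then $\sum_{l>m}h_l=i_{m+1}$, which is fixed and positive.
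\item Otherwise the chain is quadratic, and all atoms before the first pinned atom $\sA_{m'}$ have zero offset. Then $\sum_{l\le m'}h_l=-j_{m'}$, which is fixed and negative.
\end{itemize}

\paragraph{Part (c).}
The elementary sums are $\sum_{i\in\mathcal J}c_{(a_1,i_1),(a,i+k)}\,c_{(b,i),(2,0)}$, where $(a_1,i_1)$ is a coordinate of $Uv$. The four slots have times $t-i_1$, $t-i-k$, $t'-i$ and $t'$. The fourth cumulant contributes $O(1/N)$ to the mean, because the time differences determine $i$ and $t-t'$. The pairing $\{1,3\},\{2,4\}$ forces $2i=i_1-k$ and contributes $O(1/N)$. The pairing $\{1,4\},\{2,3\}$ contributes at most $n/N_0$, and it vanishes unless $a_1=2$. This proves (c).

\paragraph{Norm of $\Delta$.}
The variance bound with $p=1$ gives
\begin{equation}\label{eq:entry}
\E c_{\alpha\alpha'}^2\le C/N\quad\text{for all }\alpha,\alpha'.
\end{equation}
Together with \eqref{eq:D}, this yields $\|D'c\Pi\|+\|D'cD\|=O_p(\sqrt\kappa)$. Since $\Pi$ is a sum of two atoms, each entry of $(\Pi c\Pi)^p$ is a sum of $2^{p-1}$ elementary sums. Bounding the spectral norm of this symmetric matrix by its Frobenius norm gives $\E\|\Pi c\Pi\|^{2p}\le4^pn^2\rho_p$. Take $p=\lceil\log N\rceil$ and apply Markov's inequality. \qed

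\section{Auxiliary Results for the Proofs of Theorems~\ref{thm:Q}--\ref{thm:repair}}\label{app:aux}

Throughout this appendix, Assumptions~\ref{a:sys}--\ref{a:order} hold in either case, and $v$ denotes any deterministic vector with $\|v\|_1\le C$. Let $\epsilon=\sqrt{\log N/N}$ in case (Q) and $\epsilon=N^{-1/2}$ in case (S). Let $\varrho=N^{-1/2}+d_n$. By D1, $\sqrt Nd_n^2\le Cnd_n\to0$. It follows that
\begin{equation}\label{eq:rates}
\varrho^2+\sqrt\kappa\,\varrho+\sqrt n\,\epsilon\,d_n=o(N^{-1/2}).
\end{equation}
For the last term, note that $nd_n^2\log N=(nd_n)(d_n\log N)\to0$. We can write $\tilde e_t=\vartheta'\mathbf x_t$, where $\vartheta$ is supported on lags above $n$ and $\|\vartheta\|_1\le Cd_n$.

\subsection*{Basic stochastic bounds}

\begin{lemma}\label{lem:basic}
We have $\sqrt N\xi_N\xrightarrow{d}\mathcal N(0,\sigma^2M^{-1})$ and
\begin{gather*}
\|\Delta\|=o_p(1),\qquad\|\Delta v\|=O_p(\sqrt n\,\epsilon),\qquad\|s\|=O_p(\sqrt\kappa),\qquad v's=O_p(N^{-1/2}),\\
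\|\tilde s\|=O_p(d_n),\qquad v'\tilde s=(Dv)'\vartheta+o_p(N^{-1/2}),\qquad\|\zeta\|=O_p(\sqrt\kappa+d_n).
\end{gather*}
\end{lemma}

\begin{proof}
Let $z$ and $\tilde z$ be obtained from $r$ and $e$ through fixed filters in $\W$. Call the \emph{nominal value} of $\av z_{t-i}\tilde z_{t-j}$ the expectation it would have if $(x^1,x^2)$ were white with identity covariance. In case (S), \eqref{eq:entry} shows that the $L^2$ distance from the nominal value is at most $C\epsilon$, for all $i,j\ge0$.

In case (Q), this distance is at most $C(\epsilon+(i+j)/N)$. For $z=\tilde z=r$, this follows from (Q), because changing the summation range affects $O(n+i+j)$ bounded terms and $n/N\le C\epsilon$. (The bound is trivial if $i+j\ge N$.) For products involving $e$, the centered summands are martingale differences with bounded variance. Filtering preserves the bound by the definition of $\W$.

The nominal values of $\Sigma$ and $\tilde s$ are $\bar\Sigma$ and $U'\vartheta=D'\vartheta$. Since $V^{-1}$ is regular, every entry of $\Delta$ has $L^2$ norm at most $C\epsilon$. Likewise, every entry of $\tilde s-D'\vartheta$ has $L^2$ norm at most
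\[
C\sum_{k>n}(|a_k^\nul|+|b_k^\nul|)(\epsilon+k/N)\le C(\epsilon d_n+1/N)=o(N^{-1/2}).
\]
This gives the claims about $\Delta v$ and $v'\tilde s$. In case (Q), it also gives $\|\Delta\|=O_p(n\epsilon)=o_p(1)$. In case (S), $\|\Delta\|=o_p(1)$ by Theorem~\ref{thm:chain}.

For every deterministic $w$, orthogonality of martingale differences gives
\begin{equation}\label{eq:mg}
\E\big(\av w'\mathbf x_te_t\big)^2\le C\|w\|_1^2/N,
\end{equation}
which yields both claims about $s$. By Cauchy--Schwarz, as in \citet{liu}, $\|\tilde s\|^2\le\|\Sigma\|\av\tilde e_t^2=O_p(d_n^2)$. The bound on $\zeta$ follows because $\bar\Sigma\ge I$.

Finally, $\sqrt{N_0}M\xi_N$ is a sum of martingale differences for the filtration generated by the whole reference and the past noise. The conditional covariances add up to $\sigma^2\av(\psi x^1_t)(\psi x^1_t)'$, which tends to $\sigma^2M$ in probability. The fourth moments of the summands add up to $O(1/N)$, so the Lindeberg condition holds. The martingale central limit theorem \citep[Corollary~3.1]{hall} gives the limit.
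\end{proof}

From now on we work on the event $\|\Delta\|\le1/3$, whose probability tends to one.

\subsection*{Structure of the weighting}

Subscripts on $\Sigma$ and $\bar\Sigma$ denote $n\times n$ blocks. Define
\[
Z=E_2'\bar\Sigma_{22}^{-1}E_2,\qquad\bar Y=E_1(I-\bar\Sigma Z)=E_1-E_1D'DZ,\qquad\bar W=\bar Y\bar\Sigma\bar Y'.
\]
We have $\bar\Sigma^{-1}=I-D'(I+DD')^{-1}D$, and the entries of $(I+DD')^{-1}$ are bounded by one. Hence $\|\bar\Sigma^{-1}-I\|_1\le\|D\|_1^2$. The same argument applies to $\bar\Sigma_{22}$, so
\begin{equation}\label{eq:corner}
\|\bar\Sigma^{-1}-I\|_1+\|Z-E_2'E_2\|_1+\|\bar Y-E_1\|_1+\|\bar W-I\|_1\le C .
\end{equation}
In particular, $\bar\Sigma^{-1}$, $Z$, $\bar Y$ and $\bar W$ are level. Also, $\|\bar\Sigma^{-1}\|\le1$ and $\|Z\|\le1$.

By block inversion, $Y:=W_0E_1\Sigma^{-1}=[I\ \ -\Sigma_{12}\Sigma_{22}^{-1}]$. We claim that
\begin{equation}\label{eq:Y}
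Y=\bar Y(I+\Delta Z)^{-1},\qquad W_0=\bar W+Y\Delta\bar Y',\qquad\Sigma^{-1}=\bar\Sigma^{-1}(I+\Delta\bar\Sigma^{-1})^{-1}.
\end{equation}
Indeed, $Y\Sigma Z=0$ gives $Y(I+\Delta Z)=Y(I-\bar\Sigma Z)=YE_1'\bar Y=\bar Y$. Next, $W_0=Y\Sigma\bar Y'$ and $Y\bar\Sigma\bar Y'=YE_1'\bar W=\bar W$. The third identity is immediate.

Put $v_j=\bar Y'[\psi_j]_n$. The vector $DE_1'[\psi_j]_n$ is $V_+$ applied to the stack of $[(\Xi^{-1})_{b1}\psi_j]_n$, $b=1,2$. Its entries are bounded by the coefficients beyond lag $n$ of a fixed element of $\W$, obtained by convolving absolute values of coefficients. Hence $\|DE_1'[\psi_j]_n\|_1=o(1/n)$. The formula for $\bar Y$ then gives
\begin{equation}\label{eq:vj}
\|Dv_j\|_1=o(1/n),\qquad\|Uv_j-\psi_j^\infty\|_1\to0,
\end{equation}
where $\psi_j^\infty$ holds the impulse response of $\psi_j$ in channel 1 and zeros in channel 2. Consequently,
\begin{equation}\label{eq:M}
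[\psi_j]_n'\bar W[\psi_l]_n=(Uv_j)'Uv_l\to M_{jl}.
\end{equation}
\citet{source} obtained this limit by a geometric argument, for exponentially stable filters.

\subsection*{The step with ideal weighting}

\begin{lemma}\label{lem:score}
We have $g(0)=M\xi_N+o_p(N^{-1/2})$ and $v'\zeta=O_p(\varrho)$.
\end{lemma}

\begin{proof}
By \eqref{eq:map} and \eqref{eq:Y},
\[
g_j(0)=v_j'(I+\Delta Z)^{-1}(s+\tilde s)-(s+\tilde s)'\Sigma^{-1}P_j'Y(s+\tilde s).
\]
The terms containing $\tilde s$ are bounded by $|v_j'\tilde s|+C\|\tilde s\|(\|\Delta v_j\|+\|s\|+\|\tilde s\|)$. By \eqref{eq:vj} and D1, $|(Dv_j)'\vartheta|=o(d_n/n)=o(N^{-1/2})$. Lemma~\ref{lem:basic} and \eqref{eq:rates} thus show that these terms are $o_p(N^{-1/2})$. By \eqref{eq:mg} and \eqref{eq:vj}, $v_j's=(M\xi_N)_j+o_p(N^{-1/2})$. Similarly, $v'\bar\Sigma^{-1}s+v'\Sigma^{-1}\tilde s=O_p(\varrho)$. It remains to show that
\begin{align*}
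\mathcal R_1&=v_j'\big[(I+\Delta Z)^{-1}-I\big]s,\\
\mathcal R_2&=v'\bar\Sigma^{-1}\big[(I+\Delta\bar\Sigma^{-1})^{-1}-I\big]s,\\
\mathcal R_3&=s'\bar\Sigma^{-1}(I+\Delta\bar\Sigma^{-1})^{-1}P_j'\bar Y(I+\Delta Z)^{-1}s
\end{align*}
are $o_p(N^{-1/2})$.

In case (Q), Lemma~\ref{lem:basic} bounds the first two by $O_p(n\epsilon/\sqrt N)$ and the third by $O_p(\kappa)$. Both are $o_p(N^{-1/2})$ by D2.

In case (S), replace each random inverse by the first $\lceil\log N\rceil$ terms of its Neumann series. Since $\|\Delta\|\le1/3$, the error is $O_p(1/N)$. Then $\mathcal R_1$ and $\mathcal R_2$ become sums of linear chains with level matrices. The term $\mathcal R_3$ becomes a sum of quadratic chains in which $\bar\Sigma^{-1}P_j'\bar Y$ is shifted and all other matrices are level. Each sum has at most $p$ chains of degree $p$, with $2\le p\le2\lceil\log N\rceil$. For large $N$, D2 gives $Cp^\beta\kappa\le1/4$ on this range. By Theorem~\ref{thm:chain}(b), each sum has $L^2$ norm at most
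\[
\frac1{\sqrt n}\sum_pp\,(Cp^\beta\kappa)^{p/2}\le\frac{C\kappa}{\sqrt n}\sum_{p\ge2}p^{\beta+1}2^{2-p}\le C\sqrt{\kappa/N}=o(N^{-1/2}).\qedhere
\]
\end{proof}

\subsection*{Dependence on the initial estimate}

Choose $c_0>0$, independent of $N$, such that $\|E(\delta)-E_1\|\le1/2$ for $\|\delta\|\le c_0$. On this ball, $E(\delta)\Sigma^{-1}E(\delta)'$ is a quadratic polynomial in $\delta$ with bounded coefficients, and its eigenvalues are bounded away from zero. Hence $W_\delta$, its inverse and its first two derivatives are bounded by constants. By Lemma~\ref{lem:basic}, $\hat\Psi'\hat\Psi\to M$ in probability.

Let $\dot g$ be the Jacobian of $g$ at zero. With probability tending to one, and simultaneously for all $\|\delta\|\le c_0$, we obtain
\begin{align}
\|g(\delta)-g(0)\|&\le C\|\zeta\|\,\|\delta\|,\label{eq:lip}\\
\|g(\delta)-g(0)-\dot g\delta\|&\le C\|\zeta\|\,\|\delta\|^2,\label{eq:taylor}\\
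\|\delta^+\|&\le C\|g(0)\|+C\|\zeta\|\,\|\delta\|.\label{eq:contract}
\end{align}
Moreover, \eqref{eq:Y} and \eqref{eq:M} show that, for any random $\delta=o_p(1)$,
\begin{equation}\label{eq:hess}
\delta^+=\big(M^{-1}+o_p(1)\big)g(\delta).
\end{equation}
Combining \eqref{eq:lip}, \eqref{eq:hess}, \eqref{eq:rates} and Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:onestep}
\delta=O_p(\varrho)\quad\Longrightarrow\quad\delta^+=\xi_N+o_p(N^{-1/2}).
\end{equation}
For Step 2, Lemmas~\ref{lem:basic} and~\ref{lem:score} give
\begin{equation}\label{eq:step2}
\hat\Psi'\Omega\hat\Psi=\langle\tau\psi,\tau\psi\rangle+o_p(1),\qquad
(\hat\Psi'\Omega E_1\zeta)_j=-\zeta'P_j'\Omega E_1\zeta+O_p(\varrho).
\end{equation}

\section{Proofs of Theorems~\ref{thm:Q} and~\ref{thm:repair}}\label{app:eff}

\paragraph{Theorem~\ref{thm:Q}.}
In case (Q), $\|\zeta\|^2=O_p(\kappa+d_n^2)=o_p(N^{-1/2})$. By \eqref{eq:d0} and \eqref{eq:step2}, $\hat\theta^{(0)}-\theta_\nul=O_p(\varrho)$. Now apply \eqref{eq:onestep} $k$ times. \qed

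\paragraph{Theorem~\ref{thm:repair}.}
The error in Step 2 of Algorithm~\ref{alg:short} is the least-squares solution of the first $m$ equations of $\T(\tau)\hat\Psi\delta=\T(\tau)E_1\zeta$. Their coefficient matrix converges in probability to the matrix with columns $[\tau\psi_j]_m$, which has full column rank by Section~\ref{sec:prel}. Their right-hand side is $O_p(\varrho)$ by Lemma~\ref{lem:score}. The error is therefore $O_p(\varrho)$, and \eqref{eq:onestep} applies.

For the iterated method, \eqref{eq:step2} gives $\hat\theta^{(0)}-\theta_\nul=o_p(1)$. With probability tending to one, this error has norm at most $c_0$, and in \eqref{eq:contract} we have $C\|\zeta\|\le1/3$ and $C\|g(0)\|\le c_0/2$. By induction, all iterates stay in the ball and
\[
\|\hat\theta^{(k)}-\theta_\nul\|\le2C\|g(0)\|+3^{-k}c_0\quad\text{for all }k.
\]
Thus $\hat\theta^{(k_N-1)}-\theta_\nul=O_p(N^{-1/2})$, and \eqref{eq:onestep} applies again. \qed

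\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Quadratic forms}

For every regular $2n\times2n$ matrix $\sB$, we claim that
\begin{equation}\label{eq:quad}
\zeta'\sB\zeta=\frac{\sigma^2}N\tr\sB+o_p(\kappa+N^{-1/2}).
\end{equation}
We have $\|\zeta-\bar\Sigma^{-1}s\|=o_p(\sqrt\kappa)+O_p(d_n)$. By \eqref{eq:rates}, it therefore suffices to treat the chain $s'\bar\Sigma^{-1}\sB\bar\Sigma^{-1}s$. Its variance is $O(\kappa^2/n)$ by Theorem~\ref{thm:chain}(a). Assumption~\ref{a:noise} gives $\E ss'=\sigma^2\bar\Sigma/N_0$, so by \eqref{eq:corner} its mean is
\[
\frac{\sigma^2}{N_0}\tr(\bar\Sigma^{-1}\sB)=\frac{\sigma^2}{N_0}\big(\tr\sB+O(1)\big).
\]
Since $\tr\sB=O(n)$, $n\to\infty$ and $N_0/N\to1$, the claim follows. We shall also use that, for $X,\tilde X\in\W$,
\begin{equation}\label{eq:trace}
\frac1n\tr\big(\T(X)'\T(\tilde X)\big)=\sum_{k<n}\Big(1-\frac kn\Big)x_k\tilde x_k\to\langle X,\tilde X\rangle .
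\end{equation}

\subsection*{The unweighted step}

We have $\tr(P_j'\Omega E_1)=\tr(\T(\tau\chi_j)'\T(\tau))$. Equations \eqref{eq:d0}, \eqref{eq:step2}, \eqref{eq:quad} and \eqref{eq:trace} now give \eqref{eq:main0}.

\subsection*{The Jacobian of the weighted step}

We show that
\begin{equation}\label{eq:jac}
\dot g=\kappa\sigma^2\langle\chi,\chi\rangle+o_p(\kappa)+O_p(\varrho).
\end{equation}
The derivative of $W_\delta$ with respect to $\delta_l$ at zero is $-\Theta_l$, where $\Theta_l=W_0P_lY'+YP_l'W_0$. Hence
\begin{equation}\label{eq:jac2}
\dot g_{jl}=\zeta'P_j'\Theta_lE_1\zeta-[\psi_j]_n'\Theta_lE_1\zeta .
\end{equation}
Let $\bar\Theta_l=\bar WP_l\bar Y'+\bar YP_l'\bar W$. This matrix is regular, and $\|\Theta_l-\bar\Theta_l\|=o_p(1)$ by \eqref{eq:Y}. By \eqref{eq:corner},
\[
\tr(P_j'\bar\Theta_lE_1)=\tr\big(\T(\chi_j)'\T(\chi_l)\big)+\tr\big(\T(\chi_j)'\T(\chi_l)'\big)+O(1).
\]
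The second trace is zero because $\chi$ is strictly causal. By \eqref{eq:quad} and \eqref{eq:trace}, the first term of \eqref{eq:jac2} is $\kappa\sigma^2\langle\chi_j,\chi_l\rangle+o_p(\kappa+N^{-1/2})$.

Up to sign and an error $O_p(d_n)$, the second term is
\[
[\psi_j]_n'\big(W_0P_lY'+YP_l'W_0\big)E_1\Sigma^{-1}s .
\]
By \eqref{eq:Y}, the matrices $W_0$, $Y$ and $\Sigma^{-1}$ equal, respectively,
\[
\bar W+\bar Y\Delta\bar Y',\qquad\bar Y-\bar Y\Delta Z,\qquad\bar\Sigma^{-1}-\bar\Sigma^{-1}\Delta\bar\Sigma^{-1},
\]
up to errors of norm $O(\|\Delta\|^2)$. Substituting these expressions produces four kinds of terms.
\begin{itemize}
\item The term without $\Delta$ has the form $v's$ and is $O_p(N^{-1/2})$.
\item In four first-order terms, $\Delta$ stands to the right of $P_l$ or $P_l'$. These are linear chains of degree two with a level matrix. They are $O_p(\kappa/\sqrt n)$ by Theorem~\ref{thm:chain}(b).
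\item In the other two first-order terms, $\Delta$ comes from the leftmost factor. They have the form $v_j'\Delta\sB s$ with $\sB$ regular. By \eqref{eq:vj}, the part of $Uv_j$ in channel 2 tends to zero in $\|\cdot\|_1$. They are therefore $o_p(\kappa)$ by Theorem~\ref{thm:chain}(a) and (c).
\item The remainder is $O(\|\Delta\|^2\|s\|)=O_p(\kappa^{3/2}\log^\beta N)$. This is $o_p(\kappa)$, since D2 states that $\kappa\log^{2\beta}N\to0$.
\end{itemize}
This proves \eqref{eq:jac}.

\subsection*{Induction over the weighted steps}

Suppose that, for some $k\ge1$, the error $\delta=\hat\theta^{(k-1)}-\theta_\nul$ satisfies
\begin{equation}\label{eq:ind}
\delta=\kappa^k\big(J^{k-1}\mu+o_p(1)\big)+O_p(\varrho).
\end{equation}
For $k=1$, this is \eqref{eq:main0}. By \eqref{eq:jac},
\[
\dot g\delta=\kappa^{k+1}\big(MJ^k\mu+o_p(1)\big)+O_p(\kappa\varrho+\varrho^2),
\]
and the last term is $o_p(N^{-1/2})$ by \eqref{eq:rates}. Again by \eqref{eq:rates}, the remainder in \eqref{eq:taylor} is
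\[
O_p\big((\sqrt\kappa+d_n)(\kappa^{2k}+\varrho^2)\big)=o_p(\kappa^{k+1}+N^{-1/2}).
\]
Lemma~\ref{lem:score} and \eqref{eq:hess} now give \eqref{eq:main} for this $k$. Since $\xi_N=O_p(\varrho)$, this implies \eqref{eq:ind} for $k+1$, which completes the induction. \qed

\begin{thebibliography}{99}

\bibitem[Bekker(1994)]{bekker}
Bekker, P.~A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica}, 62, 657--681.

\bibitem[Brillinger(1975)]{brillinger}
Brillinger, D.~R. (1975). \emph{Time Series: Data Analysis and Theory}. Holt, Rinehart and Winston.

\bibitem[Bryc et~al.(2006)]{bryc}
Bryc, W., Dembo, A., and Jiang, T. (2006). Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Annals of Probability}, 34, 1--38.

\bibitem[Durbin(1960)]{durbin}
Durbin, J. (1960). The fitting of time-series models. \emph{Review of the International Statistical Institute}, 28, 233--244.

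\bibitem[Everitt et~al.(2016)]{morsm}
Everitt, N., Galrinho, M., and Hjalmarsson, H. (2016). Optimal model order reduction with the Steiglitz--McBride method for open-loop data. arXiv:1610.08534.

\bibitem[Fonken et~al.(2021)]{fonken}
Fonken, S.~J.~M., Ramaswamy, K.~R., and Van den Hof, P.~M.~J. (2021). A scalable multi-step least squares method for network identification with unknown disturbance topology. arXiv:2106.07548.

\bibitem[Forssell and Ljung(1999)]{forssell}
Forssell, U. and Ljung, L. (1999). Closed-loop identification revisited. \emph{Automatica}, 35, 1215--1241.

\bibitem[Galrinho et~al.(2017a)]{source}
Galrinho, M., Rojas, C.~R., and Hjalmarsson, H. (2017a). Estimating models with high-order noise dynamics using semi-parametric weighted null-space fitting. arXiv:1708.03947.

\bibitem[Galrinho et~al.(2017b)]{tac}
Galrinho, M., Rojas, C.~R., and Hjalmarsson, H. (2017b). Parametric identification using weighted null-space fitting. arXiv:1708.03946.

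\bibitem[Hall and Heyde(1980)]{hall}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[He et~al.(2024)]{he}
He, J., Qin, S.~J., and Hjalmarsson, H. (2024). Weighted null space fitting (WNSF): A link between the prediction error method and subspace identification. arXiv:2411.00506.

\bibitem[Kuersteiner(2012)]{kuersteiner}
Kuersteiner, G.~M. (2012). Kernel-weighted GMM estimators for linear time series models. \emph{Journal of Econometrics}, 170, 399--421.

\bibitem[Leonov and Shiryaev(1959)]{leonov}
Leonov, V.~P. and Shiryaev, A.~N. (1959). On a method of calculation of semi-invariants. \emph{Theory of Probability and Its Applications}, 4, 319--329.

\bibitem[Liu et~al.(2026)]{liu}
Liu, Z., Wang, D., and Mu, B. (2026). Asymptotic properties of least-squares estimators for ARX($\infty$) models under relaxed noise moment conditions. arXiv:2612.44537.

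\bibitem[Ljung(1999)]{ljung}
Ljung, L. (1999). \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall.

\bibitem[Ljung and Wahlberg(1992)]{lw}
Ljung, L. and Wahlberg, B. (1992). Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra. \emph{Advances in Applied Probability}, 24, 412--440.

\bibitem[Mu(2026)]{mu}
Mu, B. (2026). Sequentially decoupling estimators for Box--Jenkins model estimation. arXiv:2605.01349.

\bibitem[Stoica and S\"oderstr\"om(1981)]{stoica}
Stoica, P. and S\"oderstr\"om, T. (1981). The Steiglitz--McBride identification algorithm revisited: Convergence analysis and accuracy aspects. \emph{IEEE Transactions on Automatic Control}, 26, 712--717.

\end{thebibliography}

\end{document}
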